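\documentclass[11pt]{article}

\usepackage[margin=1in, letterpaper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Supervised Distributed Computing: A Short Proof of Efficiency and Robustness under an Adversarial Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In supervised distributed computing, a reliable supervisor has an acyclic graph of $n$ tasks executed by sampled workers. Each worker is adversarial with probability at most $\beta$, regardless of earlier samples. Augustine, Hillebrandt, Kumar, Scheideler and Werthmann (PODC 2026) proved that if task outputs can be verified, then for every constant $\beta<1$ a pipelined schedule with $\Theta(\log n)$ workers per task succeeds with high probability, and each task is executed by at most $1+o(1)$ honest workers in expectation. We give a short, self-contained proof of their theorem, including all of its bounds. The computation succeeds whenever one honest worker can be selected per task so that the workers selected for adjacent tasks have similar positions in their tasks' schedules. A reachability argument from Lipschitz percolation and one union bound show that such a selection exists with high probability. For correctness alone, the proof needs an offset of only $O(\log d)$ rounds between consecutive levels of the pipeline, independently of $n$, where $d\ge2$ bounds the in- and outdegrees.
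\end{abstract}

\section{Introduction}\label{sec:introduction}

A master that hands tasks to untrusted volunteers has to check their results, and this limits the size of the computations it can manage. The supervised distributed computing paradigm~\cite{ASW25} removes this bottleneck by letting the workers pass results directly to each other and check them on arrival. Only the scheduling remains centralized.

Augustine, Hillebrandt, Kumar, Scheideler and Werthmann~\cite{AHKSW26} showed that, given verifiable task outputs, this can be done with almost no repeated computation even if an arbitrary constant fraction $\beta<1$ of the sampled workers is adversarial. Their algorithm is simple, but its analysis requires a long construction that traces a failure back and forth through the task graph. We replace that analysis by four short lemmas. We first recall the model and the earlier work, and then explain where the simplification comes from.

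\subsection{Supervised Distributed Computing Paradigm}\label{sec:model}

We use the model of~\cite{AHKSW26}. A \emph{source} holds the input, a \emph{target} has to obtain the solution, and a \emph{supervisor} schedules the \emph{workers}. All parties except the workers are reliable.

The supervisor knows a directed acyclic \emph{task graph} $G=(V,E)$ with $n$ tasks. An edge $(u,v)$ means that task $v$ needs the output of task $u$. We then call $u$ a \emph{predecessor} of $v$, $v$ a \emph{successor} of $u$, and the two tasks \emph{neighbors}. \emph{Initial} tasks have no predecessors and get their input from the source. \emph{Final} tasks have no successors, and the target knows the solution once it has a correct output for each of them. The \emph{depth} $D(v)$ is the number of tasks on a longest directed path ending in $v$, and $D=\max_v D(v)$. Throughout, $d\ge 2$ is an upper bound on all in- and outdegrees, so every task has at most $2d$ neighbors.

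\subsubsection{Worker Sampling and Adversarial Model}

Fix a constant $\beta\in(0,1)$. Conditioned on everything that happened before, each sampled worker is \emph{adversarial} with probability at most $\beta$, and otherwise \emph{honest}. This includes the independent sampling analyzed in~\cite{AHKSW26}. The algorithm draws its samples in a fixed order, so the chain rule gives
\begin{equation}\label{eq:sampling}
    \Pr[\text{$m$ given distinct samples are all adversarial}]\le\beta^m .
\end{equation}
We use no other property of the sampling. Adversarial workers may collude and behave arbitrarily. Honest workers follow the protocol and stay available as long as the schedule needs their output.

\subsubsection{Task Executions}

Time is divided into synchronous rounds. In one round, a worker can be sampled, be introduced to earlier workers, receive and verify their outputs, and execute its task. Messages that violate the protocol are discarded. As in~\cite{AHKSW26}, workers and the target have a verification mechanism that accepts exactly the correct outputs of a task. Executing a task on correct inputs yields a correct output.

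\subsubsection{Efficiency and Robustness Goals}

The target should learn the solution with high probability (w.h.p.), that is, with probability at least $1-n^{-c}$ for a prescribed constant $c>0$. The costs are the numbers of rounds, task executions, verifications, messages, assignments and introductions. Constants in asymptotic notation may depend on $\beta$ and $c$.

\section{Related Work}\label{sec:related}

Augustine, Scheideler and Werthmann~\cite{ASW25} introduced the paradigm and gave schedules for sufficiently small $\beta$. The algorithm and the theorem for arbitrary constant $\beta<1$ are due to Augustine et al.~\cite[Theorem~8]{AHKSW26}, whose proof is the only earlier one we know of. From a failed execution, it builds a sequence of honest workers and of two kinds of intervals of adversarial workers. The construction is steered by a stack and may have to restart. An inductive invariant, the success barrier, shows that the intervals are disjoint. A second induction bounds their total size, and the sequences are then encoded and counted for a union bound.

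Our main tool comes from probability theory. Dirr, Dondl, Grimmett, Holroyd and Scheutzow~\cite{DDGHS10} showed that if the sites of $\mathbb{Z}^k$, $k\ge2$, are independently open with probability close enough to $1$, then almost surely the open sites contain the graph of a Lipschitz function on $\mathbb{Z}^{k-1}$. They obtain this function as the boundary of the region reachable by paths that can gain height only at closed sites. Grimmett and Holroyd~\cite{GH12} improved the bound using paths with just two kinds of steps. Our witness paths and the proof of Lemma~\ref{lem:existence} are this construction, with the task graph in place of the lattice and with a larger Lipschitz constant. We use their idea, but none of their results.

\subsection{Our Contributions}

We prove the main theorem of~\cite{AHKSW26} for the same algorithm, in the same model, and with all of its bounds (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The proof relies on no lemma from earlier work.

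The new step is a reduction to Lipschitz percolation. Number the workers of each task in the order in which they are assigned. The computation succeeds if we can pick one honest worker per task so that neighbors get similar numbers. This condition involves only who is honest and which tasks are neighbors. We can therefore forget the directions of the edges, the levels, and the question of which honest workers obtain an output. If no such choice exists, plain reachability yields a path through many adversarial workers. A shortest such path repeats no worker, which settles the disjointness question that takes much of the effort in~\cite{AHKSW26}.

The proof also gives a slightly better parameter. The correctness analysis in~\cite{AHKSW26} requires an offset of order $\log d+\log\log n$ rounds between consecutive levels. Ours requires only $O(\log d)$. We need the $\log\log n$ term only for the bound of $1+o(1)$ executions per task.

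\section{Handling a Majority of Adversarial Workers}\label{sec:main}

\subsection{Algorithm Description}\label{sec:algorithm}

The algorithm of~\cite{AHKSW26} has two positive integer parameters: the number $\gamma$ of workers per task and the offset $\delta$. For every task $v$ and every \emph{index} $i\in\{1,\dots,\gamma\}$, the supervisor samples a worker, denoted by $(v,i)$, in round
\[
    t(v,i)=(D(v)-1)\,\delta+i .
\]
If this worker is honest, it proceeds as follows. The supervisor makes the necessary introductions, and indices outside $\{1,\dots,\gamma\}$ are ignored.
\begin{enumerate}
    \item It receives the outputs of the workers $(v,j)$ with $i-2\delta\le j\le i-1$. If one of them passes verification, it adopts that output and skips Step~2.
    \item It asks the supervisor for inputs. If $v$ is initial, it receives the input from the source and executes $v$. Otherwise, for every predecessor $u$ of $v$, it receives the outputs of the workers $(u,j)$ with $i-\delta\le j\le i+\delta-1$. It executes $v$ if at least one output per predecessor passes verification.
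\end{enumerate}
An honest worker that adopts or computes an output is \emph{successful}, and its output is correct. The other honest workers answer later requests with an error message. The workers of final tasks send their outputs to the target, which verifies them and keeps a correct one for each task.

Every worker contacted in Step~2 has already been sampled, because $D(u)\le D(v)-1$ and $j\le i+\delta-1$ imply $t(u,j)<t(v,i)$. Suppose that $G$ is \emph{leveled}, meaning that $D(u)=D(v)-1$ for all edges $(u,v)$. Then both steps contact exactly the workers of the respective tasks from the previous $2\delta$ rounds. This is how the algorithm is phrased in~\cite{AHKSW26}, where $G$ is first made leveled by subdividing edges. Our analysis holds for every task graph, so it covers the subdivided graph. The subdivision can also be omitted, in which case workers may have to stay available for more than $2\delta$ rounds.

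\subsection{Preliminaries for the Analysis}\label{sec:preliminaries}

The analysis uses two objects. The first one guarantees success.

\begin{definition}[Backbone]\label{def:backbone}
    A \emph{backbone} is a function $f\colon V\to\{1,\dots,\gamma\}$ such that $(v,f(v))$ is honest for every task $v$, and $|f(u)-f(v)|\le\delta-1$ for all neighbors $u$ and $v$.
\end{definition}

The second one is present whenever a backbone is missing.

\begin{definition}[Witness Path]\label{def:witness}
    Let $H$ be the following directed graph on $V\times\{1,\dots,\gamma+1\}$. The nodes $(v,\gamma+1)$ are \emph{end nodes} and have no outgoing edges. Every other node $(v,i)$ is a worker, and has
    \begin{itemize}
        \item a \emph{forward edge} to $(v,i+1)$, and
        \item if $i\ge\delta$, a \emph{side edge} to $(u,i-(\delta-1))$ for each neighbor $u$ of $v$.
    \end{itemize}
    A \emph{witness path} is a directed path in $H$, without repeated nodes, from a node of index $1$ to an end node. It is \emph{valid} if each of its forward edges starts at an adversarial worker.
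\end{definition}

Note that $H$ and its witness paths are fixed in advance. Only validity depends on the samples. In Section~\ref{sec:existence}, we show that the computation can fail only if some witness path is valid. In Section~\ref{sec:correctness}, we show that this is unlikely, bound the work, and obtain the following theorem.

\begin{theorem}\label{thm:main}
    Fix $\beta\in(0,1)$ and $c>0$. Let $G$ be a task graph with $n$ tasks, depth $D$, and in- and outdegrees at most $d$, and let
    \begin{equation}\label{eq:parameters}
        \gamma\ge 2(c+1)\log_{1/\beta}n,
        \qquad
        \delta\ge 1+2\log_{1/\beta}\frac{2d}{1-\sqrt\beta}.
    \end{equation}
    In the model of Section~\ref{sec:model}, the following holds for every adversarial strategy.
    \begin{enumerate}
        \item[(a)] The target learns the correct solution with probability at least $1-n^{-c}$.
        \item[(b)] If also $\delta\ge\log_{1/\beta}\gamma$, then the expected number of executions by honest workers is at most $1+1/\gamma$ for each task, and at most $n(1+1/\gamma)$ in total.
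        \item[(c)] The algorithm terminates within $O(D\delta+\gamma)$ rounds.
        \item[(d)] Per assignment, an honest worker performs at most one execution and $O(d\delta)$ verifications, and it sends and receives $O(d\delta)$ messages.
        \item[(e)] The source sends the input of each initial task at most $\gamma$ times. The target receives and verifies at most $\gamma$ outputs per final task. The supervisor makes $n\gamma$ assignments and $O(n\gamma d\delta)$ introductions.
    \end{enumerate}
\end{theorem}

The main theorem of~\cite{AHKSW26} is the following special case.

\begin{corollary}[{\cite[Theorem~8]{AHKSW26}}]\label{cor:main}
    Let $\beta$, $c$, $G$ and the model be as above, and let $L=\log_{1/\beta}(d)\cdot\log_{1/\beta}\log n$. Choose $\gamma=\Theta(\log n)$ and $\delta=\Theta(L)$ with sufficiently large constants. Then the target learns the correct solution w.h.p., and the algorithm takes $O(DL+\log n)$ rounds. Per assignment, an honest worker needs at most one execution and $O(dL)$ verifications and messages. The expected number of honest executions is at most $1+o(1)$ per task and $n(1+o(1))$ in total. The source sends $O(\log n)$ inputs per initial task, the target receives and verifies $O(\log n)$ outputs per final task, and the supervisor makes $O(n\log n)$ assignments and $O(ndL\log n)$ introductions.
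\end{corollary}

\subsection{Witness Existence}\label{sec:existence}

Both lemmas in this subsection are deterministic. They hold for every outcome of the sampling and every behavior of the adversarial workers.

\begin{lemma}[A Backbone Suffices]\label{lem:backbone}
    If there is a backbone, then the target learns the correct solution.
\end{lemma}
\begin{proof}
    Let $f$ be a backbone. We show by induction on $D(v)$ that the honest worker $(v,f(v))$ is successful. This is clear if it adopts an output in Step~1 or if $v$ is initial. Otherwise, let $u$ be any predecessor of $v$. The worker $(u,f(u))$ is successful by induction, and it is contacted in Step~2 because $|f(u)-f(v)|\le\delta-1$. Hence $(v,f(v))$ receives a correct output for every predecessor and executes $v$. In particular, every final task has a successful worker, which sends a correct output to the target.
\end{proof}

To find a backbone, we take the furthest reachable worker of each task, following~\cite{DDGHS10}.

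\begin{lemma}[Backbone or Witness]\label{lem:existence}
    If no witness path is valid, then there is a backbone.
\end{lemma}
\begin{proof}
    Delete from $H$ all forward edges that start at honest workers. Call a node \emph{reachable} if the remaining graph has a path to it, possibly of length $0$, from a node of index $1$. No end node is reachable, since a shortest such path would be a valid witness path. Thus
    \[
        f(v)=\max\{i : (v,i)\text{ is reachable}\}
    \]
    lies in $\{1,\dots,\gamma\}$ for every task $v$.

    The worker $(v,f(v))$ is honest, as otherwise its forward edge would make $(v,f(v)+1)$ reachable. For neighbors $u$ and $v$, we have $f(u)\ge f(v)-(\delta-1)$. If $f(v)\ge\delta$, this follows from the side edge that leads from $(v,f(v))$ to task $u$, and otherwise it follows from $f(u)\ge1$. Exchanging $u$ and $v$ gives $|f(u)-f(v)|\le\delta-1$.
\end{proof}

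\subsection{Correctness and Work Bound}\label{sec:correctness}

Each side edge sets a witness path back by $\delta-1$ indices, and a valid path can make up for this only with $\delta-1$ further adversarial workers. This outweighs the number of ways to choose the side edge. To avoid counting the paths, we compare with a random walk, as in the standard probabilistic proof of Kraft's inequality.

\begin{lemma}[Probability of a Valid Witness Path]\label{lem:probability}
    If $\delta$ satisfies~\eqref{eq:parameters}, then the probability that some witness path is valid is at most $n\beta^{\gamma/2}$.
\end{lemma}
\begin{proof}
    Let $\theta=\sqrt\beta$. The condition on $\delta$ is equivalent to
    \begin{equation}\label{eq:theta}
        \theta+2d\,\theta^{\delta-1}\le1 .
    \end{equation}
    Give each forward edge the weight $\theta$ and each side edge the weight $\theta^{\delta-1}$. Let $w(P)$ be the product of the edge weights of a path $P$.

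    Consider a witness path $P$ with $m$ forward edges and $k$ side edges. It leads from index $1$ to index $\gamma+1$, so $m=\gamma+k(\delta-1)$. Its forward edges start at $m$ distinct workers, so~\eqref{eq:sampling} gives
    \[
        \Pr[P\text{ is valid}]\le\theta^{2m}=\theta^{\gamma}\cdot\theta^{m+k(\delta-1)}=\theta^\gamma\,w(P).
    \]

    By~\eqref{eq:theta}, the weights of the edges leaving any node sum to at most $1$. So for each task $v$ we can define a random walk on $H$ that starts at $(v,1)$, takes each outgoing edge with probability equal to its weight, and stops with the remaining probability. It always stops at an end node. For a witness path $P$ starting at $(v,1)$, the entire trajectory of the walk therefore equals $P$ with probability $w(P)$. These events are disjoint, so the weights of the witness paths starting at $(v,1)$ sum to at most $1$. There are $n$ choices of $v$, and the union bound yields
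    \[
        \Pr[\text{some witness path is valid}]\le\theta^\gamma\sum_P w(P)\le n\,\theta^\gamma. \qedhere
    \]
\end{proof}

For the work bound, we use the observation from~\cite{AHKSW26} that a task is executed again only after $2\delta$ consecutive adversarial workers.

\begin{lemma}[Work Bound]\label{lem:work}
    For every task $v$, the expected number of honest workers that execute $v$ is at most $1+\gamma\beta^{2\delta}$.
\end{lemma}
\begin{proof}
    Suppose that an honest worker $(v,i)$ executes $v$ and is not the first successful worker of $v$. Let $(v,j)$ be the last successful worker of $v$ before it. Every honest worker among $(v,j+1),\dots,(v,j+2\delta)$ receives a correct output in Step~1, so it is successful without executing $v$. Hence $i>j+2\delta$, and by the choice of $j$, these $2\delta$ workers are all adversarial. Moreover, $j$ determines $i$, because $(v,i)$ is the next successful worker after $(v,j)$.

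    The number of honest executions is thus at most one plus the number of indices $j$ that are followed by $2\delta$ adversarial workers of $v$. By~\eqref{eq:sampling}, each of the $\gamma$ indices has this property with probability at most $\beta^{2\delta}$.
\end{proof}

It remains to collect the bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    By Lemmas~\ref{lem:backbone} and~\ref{lem:existence}, the target learns the correct solution unless some witness path is valid. By Lemma~\ref{lem:probability} and~\eqref{eq:parameters}, that event has probability at most $n\beta^{\gamma/2}\le n^{-c}$, which proves~(a). If $\delta\ge\log_{1/\beta}\gamma$, then $\gamma\beta^{2\delta}\le1/\gamma$, so (b) follows from Lemma~\ref{lem:work} and linearity of expectation.

    The last worker is sampled in round $(D-1)\delta+\gamma$, which gives~(c). A worker of task $v$ receives outputs from at most $2\delta$ workers of $v$ and of each predecessor. It sends its output to at most $2\delta$ workers of $v$ and of each successor. Including the source and the target, it therefore has at most $4\delta(d+1)+2$ partners. Each partner accounts for $O(1)$ introductions, messages and verifications, and the worker executes $v$ at most once. This proves~(d). Since each of the $n$ tasks has $\gamma$ workers, it also proves~(e).
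\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
    Choose $\gamma=\Theta(\log n)$ according to~\eqref{eq:parameters}. As $\beta$ is constant, both lower bounds on $\delta$ in Theorem~\ref{thm:main} are then $O(\log d+\log\log n)$, which is $O(L)$ because $d\ge2$. So $\delta=\Theta(L)$ with a sufficiently large constant satisfies both. Substituting $\gamma$ and $\delta$ into (a)--(e) gives all the claims.
\end{proof}

\section{Conclusion}

With verifiable outputs and any constant $\beta<1$, the schedule of~\cite{AHKSW26} is correct w.h.p.\ because its honest workers contain the graph of a Lipschitz function on the tasks. The proof also separates the two mechanisms of the algorithm. The windows of Step~2 provide correctness, for which an offset of $O(\log d)$ suffices. The forwarding in Step~1 saves work, and only its analysis asks for an offset that grows with $n$. It would be interesting to know whether another forwarding rule achieves $1+o(1)$ expected executions per task while the worst-case communication of an honest worker is independent of $n$.

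\begin{thebibliography}{9}

\bibitem{AHKSW26}
J.~Augustine, H.~Hillebrandt, M.~Kumar, C.~Scheideler, and J.~Werthmann.
\newblock Supervised distributed computing: Efficiency and robustness under a majority of adversarial workers.
\newblock In \emph{Proceedings of the ACM Symposium on Principles of Distributed Computing (PODC)}, 2026.
\newblock Theorem numbers refer to arXiv:2605.14784.

\bibitem{ASW25}
J.~Augustine, C.~Scheideler, and J.~Werthmann.
\newblock Supervised distributed computing.
\newblock In \emph{Euro-Par 2025}, Lecture Notes in Computer Science. Springer, 2025.
\newblock arXiv:2503.11600.

\bibitem{DDGHS10}
N.~Dirr, P.~W. Dondl, G.~R. Grimmett, A.~E. Holroyd, and M.~Scheutzow.
\newblock Lipschitz percolation.
\newblock \emph{Electronic Communications in Probability}, 15:14--21, 2010.
\newblock arXiv:0911.3384.

\bibitem{GH12}
G.~R. Grimmett and A.~E. Holroyd.
\newblock Geometry of Lipschitz percolation.
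\newblock \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48(2):309--326, 2012.
\newblock arXiv:1007.3762.

\end{thebibliography}

\end{document}
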